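# The Curie–Weiss Law Is Least Favorable: Inference for the Direct Average Treatment Effect with Unknown Treatment Assignment Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under network interference and critical Curie–Weiss treatment assignment, the Hájek estimator converges at rate $n^{-1/4}$ to a multiple of the law with density proportional to $e^{-x^4/12}$. We ask how much worse it can be when treatments interact through an arbitrary unknown network of the same strength. Over all Ising assignments whose absolute interaction matrix has norm at most one, we obtain three results. First, among interactions unrelated to the outcomes, the Curie–Weiss model is asymptotically least favorable at every quantile. Second, when the interactions may depend on the network and the potential outcomes, the worst case is again the Curie–Weiss law, with its scale raised from a mean to an $L^{4/3}$ norm. Third, no estimator has a better worst case. The main tool is a dimension-free extremal inequality for weighted sums of spins, which also gives the exact asymptotic constant for the largest covariance in this class.

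*Keywords*: causal inference under interference; Ising model; least favorable distribution; minimax inference

## 1 Introduction

We determine the worst-case distribution of the Hájek estimator of the direct average treatment effect when treatments depend on one another through an unknown network. Li and Wager [15] proved a Gaussian limit for this estimator under random graph interference and independent assignment. Cattaneo, He and Yu [5] let the assignments follow a Curie–Weiss model at inverse temperature $\beta\in[0,1]$. In the window $\beta=1-c/\sqrt n$ they found an error of order $n^{-1/4}$ with limit $\kappa_1\mathsf W_c$. Here $\kappa_1$ is the mean of a unit-level influence $X_i$, and $\mathsf W_c$ has density proportional to $e^{-I_c}$, where
$$I_c(x)=cx^2/2+x^4/12 .$$

The prediction intervals of [5] allow the strength of the dependence to be unknown, but they take its structure as given: every pair of units interacts equally. We let the spins $W_i=2T_i-1$ follow a general Ising law
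$$\mathbb P_J(W=w)\propto\exp\big(\tfrac12w^\top Jw\big),\qquad w\in\{-1,1\}^n,\tag{1}$$
and assume only that $J$ belongs to
$$\mathcal J_n(\beta)=\{J=J^\top:\ J_{ii}=0,\ \||J|\|\le\beta\}.$$
Here $|J|$ is the entrywise absolute value and $\|\cdot\|$ is the operator norm. This is the spectral form of Dobrushin's condition [13], with the endpoint $\beta=1$ included. The class contains the Curie–Weiss matrix $J_{ij}=\beta/n$ and every $J$ with $\sum_j|J_{ij}|\le\beta$ for all $i$. It allows sparse graphs, communities, hubs and interactions of either sign.

*Which member of this class is worst for inference?* The class has no common limit law. Monotonicity in the interactions does not settle the question either, because a sparse network has entries far larger than $1/n$. We show the following.

1. If $J$ is unrelated to the network and outcomes, the Curie–Weiss limit $\kappa_1\mathsf W_c$ is the exact upper envelope of all tail probabilities, throughout the critical window.
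2. If $J\in\mathcal J_n(1)$ may depend arbitrarily on the network and the potential outcomes, the exact envelope is $\kappa_*\mathsf W_0$, where $\kappa_*=(\mathbb E|X_i|^{4/3})^{3/4}$.
3. This envelope is the minimax risk over all estimators.

These results require the expected degree to grow faster than $n^{1/4}$, and the second fails otherwise.

On the technical side, Theorem 3.2 shows that, for every $J\in\mathcal J_n(1)$ and every nonzero weight vector $a$,
$$\mathbb P_J\big[|a^\top W|>x\|a\|_{4/3}\big]\le\mathbb P\big[|\mathsf W_0|>x\big]+C\big(\|a\|_2/\|a\|_{4/3}\big)^{1/6},$$
and that the bound is asymptotically attained.

Earlier work is of two kinds. Critical limit laws are known for particular graphs, including approximately regular graphs [8], rank-one models [9] and sparse random graphs [19]. The closest causal result is that of Bhowal, Chatterjee and Mukherjee [4], who prove asymptotic normality of the Hájek estimator for strictly subcritical graphon Ising assignments and a complete outcome network. Bounds that hold uniformly over critical models give orders of magnitude: see [7] for a spectral threshold, and Pei [18] for a $17\sqrt n$ influence bound for ferromagnets at the tree threshold. Those hypotheses differ from ours and permit external fields. To our knowledge, a least favorable critical law has not previously been identified.

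## 2 Setup

We use the framework of [15, 5]. Units $i\in[n]$ have latent types $U_i$ and response functions $f_i$. The pairs $(U_i,f_i)$ are i.i.d., with $U_i$ uniform on $[0,1]$. Their law may depend on $n$, while $G$ and $C_0$ below are fixed.

**Assumption 1 (Network Structure).** The adjacency matrix $\mathbf E$ is symmetric with zero diagonal. Given all $(U_i,f_i)$, the entries $E_{ij}$, $i<j$, are independent Bernoulli variables with means $\rho_nG(U_i,U_j)$. The kernel $G$ is symmetric, continuous and positive on $[0,1]^2$, and $\rho_n\max G\le1$.

**Assumption 2 (Smooth Potential Outcomes).** $Y_i(t;\mathbf T_{-i})=f_i(t,\sum_jE_{ij}T_j/N_i)$, where $N_i=\sum_jE_{ij}$ and $0/0=1/2$. Each $f_i(t,\cdot)$ and its first two derivatives are bounded by $C_0$.

**Assumption 3 (General Ising Assignment).** $J$ is a random element of $\mathcal J_n(1)$, arbitrarily dependent on $(\mathbf U,\mathbf E,\mathbf f)$. Given $(\mathbf U,\mathbf E,\mathbf f,J)$, the spins follow (1).

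We write $\mathbb P_J$ and $\mathbb E_J$ for averages over $W$ alone, with everything else held fixed. Every unit is treated with conditional probability $1/2$, whatever $J$ is. The estimator and its target are
$$\widehat\tau_n=\frac{\sum_iT_iY_i}{\sum_iT_i}-\frac{\sum_i(1-T_i)Y_i}{\sum_i(1-T_i)},\qquad \tau_n=\frac1n\sum_i\mathbb E_J\big[Y_i(1;\mathbf T_{-i})-Y_i(0;\mathbf T_{-i})\big],$$
with $\widehat\tau_n=0$ if a group is empty. Let $g(u)=\int_0^1G(u,v)\,dv$ and, for $j\neq i$,
$$R_i=f_i(1,\tfrac12)+f_i(0,\tfrac12),\qquad Q_i=\mathbb E\Big[\frac{G(U_i,U_j)}{2g(U_j)}\big(f_j'(1,\tfrac12)-f_j'(0,\tfrac12)\big)\Big|U_i\Big].$$
The normalizations of $\beta$, $N_i$ and $Q_i$ are those of the supplement of [5]. Put $X_i=R_i-\mathbb ER_i+Q_i$ and
$$\kappa_1=\mathbb EX_i,\qquad\kappa_*=(\mathbb E|X_i|^{4/3})^{3/4},\qquad\kappa_2=\mathbb EX_i^2 .$$
Then $|\kappa_1|\le\kappa_*\le\sqrt{\kappa_2}$.

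## 3 Distribution Theory

We first give the worst-case laws and then the inequality behind them. All proofs are in the appendix.

### 3.1 Least Favorable Distributions

Fix $x>0$ and let $p_n(J)=\mathbb P_J[n^{1/4}|\widehat\tau_n-\tau_n|>x]$. This is a function of $(\mathbf U,\mathbf E,\mathbf f)$. Maximizing over $J$ before averaging therefore lets $J$ depend on these variables.

**Theorem 3.1 (Worst-Case Distribution Theory).** Suppose Assumptions 1 and 2 hold and $n\rho_n/n^{1/4}\to\infty$.

1. *Exogenous interactions.* If $\beta_n\le 1$ and $\sqrt n(1-\beta_n)\to c<\infty$, then
$$\sup_{J\in\mathcal J_n(\beta_n)}\mathbb E[p_n(J)]=\mathbb P\big[|\kappa_1\mathsf W_c|>x\big]+o(1).$$
The Curie–Weiss matrix attains this value asymptotically.

2. *Endogenous interactions.*
$$\sup_{J\in\mathcal J_n(1)}p_n(J)=\mathbb P\big[\kappa_*|\mathsf W_0|>x\big]+o_{\mathbb P}(1).$$
This value is attained asymptotically by $J_{ij}=u_iu_j/\|u\|_2^2$ for $i\ne j$, where $u_i=\operatorname{sgn}(X_i)|X_i|^{1/3}$ (and $J=0$ if $u=0$).

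Part 2 covers peer effects in take-up that run along the same edges as the spillovers. The gap between the two parts can be large. Without spillovers $\kappa_1=0$, so exogenous dependence is harmless at the scale $n^{-1/4}$. In contrast, $\kappa_*>0$ as soon as $R_i$ varies across units.

### 3.2 Main Technical Contribution

The next result does not involve the causal model. For $a\in\mathbb R^n\setminus\{0\}$ let
$$\eta=\eta(a)=\|a\|_2^2/\|a\|_{4/3}^2\in[n^{-1/2},1].$$
Equal weights give $\eta=n^{-1/2}$.

**Theorem 3.2 (Extremal Inequality for Ising Sums).** There is an absolute constant $C$ such that parts 1 and 2 hold for all $n$, $a\ne0$, $\beta\in[0,1]$, $J\in\mathcal J_n(\beta)$, $0\le c\le(1-\beta)/\eta$ and $x\ge0$.

1. $\mathbb P_J[|a^\top W|>x\|a\|_{4/3}]\le2e^{-I_c(x)}$.
2. $\mathbb P_J[|a^\top W|>x\|a\|_{4/3}]\le\mathbb P[|\mathsf W_c|>x]+C\sqrt{1+c}\;\eta^{1/12}$.
3. Let $u_i=\operatorname{sgn}(a_i)|a_i|^{1/3}$ and $J_{ij}=\beta u_iu_j/\|u\|_2^2$ for $i\neq j$. If $\beta=1$ and $\eta\to0$, then $a^\top W/\|a\|_{4/3}\rightsquigarrow\mathsf W_0$. If $a=\mathbf 1$ and $\sqrt n(1-\beta)\to c$, the limit is $\mathsf W_c$.

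Part 2 is the new statement. Part 1 is a weighted form of the classical mean-field bound [20]; compare the exponential moment bound in [18]. Part 3 is the standard latent variable computation [5, 9].

**Corollary 3.3 (Sharp Constants).** For each $r>0$,
$$\sup_{J\in\mathcal J_n(1)}\frac{\mathbb E_J|a^\top W|^r}{\|a\|_{4/3}^r}\to\mathbb E|\mathsf W_0|^r\qquad\text{as }\eta(a)\to0.$$
Moreover,
$$\lim_{n\to\infty}\frac1{\sqrt n}\sup_{J\in\mathcal J_n(1)}\|\operatorname{Cov}_J(W)\|=\frac{\sqrt{12}\,\Gamma(3/4)}{\Gamma(1/4)}\approx1.17 .$$

The argument of [5] conditions on one latent variable, which is not available for general $J$. The multivariate Gaussian representation of [3] is log-concave when the spectrum of $J$ has width at most one, but here the width can be two.

We instead replace a small random set of spins by Gaussian variables. This set is small enough to leave the law of the other spins almost unchanged, yet large enough to estimate $a^\top W$. The potential of the Gaussian variables satisfies a two-point convexity inequality with exactly the Curie–Weiss constants. A coupling of opposite hyperplanes transfers it to one dimension, in the spirit of Prékopa's theorem and the moduli of convexity of [2]. We finish with a one-sided use of the Stein equation of [6, 11].

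## 4 Uniform Inference

Fix $K\in(0,2C_0]$, $G$ and $\rho_n$. Let $\mathcal P_n(K)$ be the set of data generating processes that satisfy Assumptions 1–3 with $\kappa_*\le K$. Let $q_\alpha$ solve $\mathbb P[|\mathsf W_0|>q_\alpha]=\alpha$, so that $q_{0.05}\approx1.95$, and define
$$\mathcal C_n(\alpha)=\big[\widehat\tau_n-Kq_\alpha n^{-1/4},\ \widehat\tau_n+Kq_\alpha n^{-1/4}\big].$$

**Theorem 4.1 (Validity and Minimax Optimality).** Suppose $n\rho_n/n^{1/4}\to\infty$. Then
$$\lim_{n\to\infty}\inf_{\mathcal P_n(K)}\mathbb P[\tau_n\in\mathcal C_n(\alpha)]=1-\alpha.$$
For every $x>0$,
$$\lim_{n\to\infty}\inf_{\widetilde\tau}\sup_{\mathcal P_n(K)}\mathbb P\big[n^{1/4}|\widetilde\tau-\tau_n|>x\big]=\mathbb P\big[K|\mathsf W_0|>x\big],$$
where $\widetilde\tau$ ranges over all estimators based on $(\mathbf Y,\mathbf T,\mathbf E)$. The Hájek estimator attains the limit.

Thus $\mathcal C_n(\alpha)$ is asymptotically the shortest valid interval of nonrandom length. For outcomes in $[0,1]$ without spillovers, $K=1$ is always admissible.

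The theorem also applies to the "Onestep" version of Algorithm 1 in [5], which maximizes over $\beta\in[0,1]$ and replaces $\kappa_1$ by a bound $K\ge\sqrt{\kappa_2}$. Since $\kappa_*\le\sqrt{\kappa_2}$, that interval remains valid under every assignment in Assumption 3. We take $K$ as given, and make no claim about estimating it under endogenous interactions.

## 5 Extensions and Generalizations

### 5.1 All Temperatures

Outside the critical window the error is $o_{\mathbb P}(n^{-1/4})$, and a comparison must be made on a finer scale. Let $\mathcal J_n^+(\beta)\subset\mathcal J_n(\beta)$ consist of the nonnegative matrices with row sums at most $\beta$. Let $J_\beta$ be the Curie–Weiss matrix, and write $\overline{\mathbb P}_J$ for unconditional probability under a nonrandom $J$.

**Theorem 5.1.** Suppose Assumptions 1 and 2 hold with a fixed law of $(U_i,f_i)$, $\kappa_1\ne0$ and $n\rho_n/\sqrt n\to\infty$. Then
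$$\sup_{\beta\in[0,1]}\ \sup_{J\in\mathcal J_n^+(\beta)}\ \sup_{x\ge0}\Big\{\overline{\mathbb P}_J[|\widehat\tau_n-\tau_n|>x]-\overline{\mathbb P}_{J_\beta}[|\widehat\tau_n-\tau_n|>x]\Big\}\to0 .$$

### 5.2 Sparser Networks

The degree condition in Theorem 3.1(2) cannot be weakened. When take-up spreads along the outcome network, a unit's treatment is correlated with its exposure, and this biases the estimator.

**Lemma 5.2.** Let $G\equiv1$, $f_i(t,x)=x$ and $J=\mathbf E/\|\mathbf E\|$. Suppose $n\rho_n/\log n\to\infty$ and $n\rho_n=O(n^{1/4})$. Then $\kappa_*=0$, but $\mathbb P[\widehat\tau_n-\tau_n>1/(2n\rho_n)]\to1$.

# Appendix

## A Notation and Cited Results

Absolute values and inequalities for vectors and matrices are entrywise. The constant $C$ is absolute in Sections B and C, and may depend on $C_0$ and $G$ afterwards. Put
$$\omega(t)=tI_c'(t)=ct^2+t^4/3,$$
which is even and convex. Since $\int_0^\infty e^{-I_c}\asymp(1+c)^{-1/2}$, the density of $\mathsf W_c$ is at most $C\sqrt{1+c}$.

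Let $A\ge0$ be an interaction matrix and $\Sigma=\mathbb E_A[WW^\top]$. We use the following facts, in which indices may repeat.

- **(F1)** Griffiths' inequalities [12, Ch. 3]. For monomials $P,P'$ in the spins, $\mathbb E_A[PP']\ge\mathbb E_A[P]\,\mathbb E_A[P']$. If $|J|\le A$, then $|\mathbb E_JP|\le\mathbb E_AP$.
- **(F2)** The FKG inequality [12, Ch. 3]. Nondecreasing functions of $W$ are nonnegatively correlated under $\mathbb P_A$.
- **(F3)** The Gaussian inequality [16]. $\mathbb E_A[W_{i_1}\cdots W_{i_{2k}}]$ is at most the corresponding moment of $\mathsf N(0,\Sigma)$.
- **(F4)** The cluster representation [10]. There is a random partition of $[n]$ in which $i$ and $j$ share a block with probability $\Sigma_{ij}$.
- **(F5)** The fourth cumulant of $\mathbf 1^\top W$ is at most $2\sum_i(\Sigma\mathbf 1)_i^4$ in absolute value [1]. Also $\mathbb E_Ae^{z\mathbf 1^\top W}=\prod_j(1+z^2/t_j^2)$ for some real numbers $t_j$ [17].

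## B Preliminary Lemmas

**Lemma B.1 (Two-Point Mean-Field Bound).** Let $J$ be symmetric with zero diagonal. Let $\mathbf m(y)$ be the mean spin vector under the weight $\exp(\frac12w^\top Jw+y^\top w)$. For any $y,y'$ there is a vector $p\ge0$ with $|\mathbf m(y)-\mathbf m(y')|\le2p$ and
$$\|p\|_2^2+\tfrac13\|p\|_4^4\le p^\top|J|p+\tfrac12p^\top|y-y'| .$$

*Proof.* We use Dobrushin's coupling. Run the two Gibbs samplers together, updating the same uniformly chosen site with a maximal coupling. Let $(W,W')$ have a stationary law of this finite chain. Its marginals are the two Gibbs measures.

Let $D_i=\mathbf 1\{W_i\ne W_i'\}$ and $p=\mathbb ED$, so that $|\mathbf m(y)-\mathbf m(y')|\le2p$. Stationarity, the bound $|\tanh u-\tanh v|\le2\tanh(|u-v|/2)$ and concavity of $\tanh$ on $[0,\infty)$ give
$$p_i=\tfrac12\mathbb E\big|\tanh((JW)_i+y_i)-\tanh((JW')_i+y_i')\big|\le\tanh\big((|J|p)_i+\tfrac12|y_i-y_i'|\big).$$
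Now use $\operatorname{artanh}p_i\ge p_i+p_i^3/3$, multiply by $p_i$ and sum. ∎

**Lemma B.2 (Comparison with $\mathsf W_c$).** Let $\sigma$ be a finitely supported random vector with the same law as $-\sigma$. Let $\xi=B\sigma+\mathsf Z$, where $B$ is a matrix and $\mathsf Z$ is an independent standard Gaussian vector, and write $e^{-\Phi}$ for the density of $\xi$. Let $S$ be a linear function of $\sigma$ and $\Psi(z)=\mathbb E[S\mid\xi=z]$. Suppose that, for all $z,z'$,
$$\langle\nabla\Phi(z)-\nabla\Phi(z'),z-z'\rangle\ge4\,\omega\Big(\frac{\Psi(z)-\Psi(z')}2\Big).\tag{2}$$
Then every $L=b^\top\xi$ and $x\ge0$ satisfy
$$\mathbb P[|L|>x]\le\mathbb P[|\mathsf W_c|>x]+C\sqrt{1+c}\;\mathbb E\min\{|L-S|,\,1+|S|\}.$$

*Proof.* We may assume $b\ne0$. Then $L$ is a finite Gaussian mixture with an even density $e^{-F}$, and $\psi(t)=\mathbb E[S\mid L=t]$ is odd. Differentiating under the integral gives
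$$F'(t)=\mathbb E[b^\top\nabla\Phi(\xi)\mid L=t]/\|b\|_2^2.$$

*Step 1: Coupling opposite hyperplanes.* Let $\Pi$ be the orthogonal projection onto $b^\perp$. The map $\nabla\Phi(z)=z-B\,\mathbb E[\sigma\mid\xi=z]$ is Lipschitz. Hence the Langevin equation
$$d\xi_s=-\Pi\nabla\Phi(\xi_s)\,ds+\sqrt2\,\Pi\,d\mathsf B_s$$
has global strong solutions, and it preserves each conditional law of $\xi$ given $L$.

Drive two solutions by the same Brownian motion $\mathsf B$, starting from the conditional laws given $L=t$ and $L=-t$. With $\Delta_s=\nabla\Phi(\xi_s)-\nabla\Phi(\xi_s')$,
$$\frac d{ds}\tfrac12\|\xi_s-\xi'_s\|_2^2=-\langle\Delta_s,\xi_s-\xi_s'\rangle+2t\,\frac{b^\top\Delta_s}{\|b\|_2^2}.$$
By (2) and Jensen's inequality, the right side has mean at most $-4\omega(\psi(t))+4tF'(t)$ for every $s$. The mean squared distance starts finite and stays nonnegative. Therefore
$$tF'(t)\ge\omega(\psi(t)).\tag{3}$$

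*Step 2: The Stein equation.* Let $\pi=\mathbb P[|\mathsf W_c|>x]$. For $t\ge0$ put
$$\phi(t)=e^{I_c(t)}\int_t^\infty(\mathbf 1\{s>x\}-\pi)\,e^{-I_c(s)}\,ds .$$
For $t\le x$ this equals $\pi e^{I_c(t)}\int_0^te^{-I_c}$. So $\phi(0)=0$ and $\phi\ge0$ on $[0,\infty)$. Convexity of $I_c$ gives
$$\phi(t)\le\min\Big\{1/I_c'(t),\ \int_0^\infty e^{-I_c}\Big\}.$$

Extend $\phi$ to an odd function. It is bounded and Lipschitz, and $I_c'\phi-\phi'=\mathbf 1\{|t|>x\}-\pi$ almost everywhere. The function
$$k(t)=\phi(t)\,\omega'(t)/t=\phi(t)(2c+4t^2/3)$$
satisfies $|tk(t)|\le4$ and $|k(t)|\le C\sqrt{1+c}$.

We integrate by parts, apply (3) with $\phi(t)/t\ge0$, and then use convexity of $\omega$:
$$\begin{aligned}\mathbb P[|L|>x]-\pi&=\mathbb E\Big[\frac{\phi(L)}L\big(\omega(L)-LF'(L)\big)\Big]\le\mathbb E\Big[\frac{\phi(L)}L\big(\omega(L)-\omega(\psi(L))\big)\Big]\\&\le\mathbb E\big[k(L)(L-\psi(L))\big]=\mathbb E\big[k(L)(L-S)\big].\end{aligned}$$
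The two bounds on $k$ finish the proof. ∎

## C Proofs: Section 3.2

In the proof of Theorem 3.2 we normalize $\|a\|_{4/3}=1$, so that $\|a\|_2^2=\eta$. For $p\ge0$, Hölder's inequality gives $|a|^\top p\le\min\{\sqrt\eta\,\|p\|_2,\|p\|_4\}$. Hence
$$\omega(|a|^\top p)\le(1-\beta)\|p\|_2^2+\tfrac13\|p\|_4^4.\tag{4}$$

### C.1 Proof of Theorem 3.2(1)

Let $\Lambda(t)=\log\mathbb E_Je^{ta^\top W}$ for $t\ge0$. Apply Lemma B.1 with $y=ta=-y'$, and put $r=|a|^\top p$. Since $\mathbf m$ is odd, $\Lambda'(t)\le r$. The lemma and (4) give $\omega(r)\le tr$, so $I_c'(r)\le t$.

Thus $\Lambda'\le(I_c')^{-1}$, and $\Lambda$ is at most the Legendre transform of $I_c$. Chernoff's bound at $t=I_c'(x)$ and symmetry give the claim. ∎

### C.2 Proof of Theorem 3.2(2)

Put $\varepsilon=\eta^{1/4}$ and $\theta_i=|a_i|^{2/3}/\varepsilon$. Summing over the support of $a$,
$$\sum a_i^2/\theta_i=\varepsilon,\qquad\sum\theta_i^3=\varepsilon,\qquad\sum\theta_i|a_i|\le\varepsilon,\tag{5}$$
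where the last bound is by Cauchy–Schwarz. By enlarging $C$ we may assume $\varepsilon\le12^{-3}$, so that $\theta_i\le1/12$.

Let $A=|J|$, $\Sigma=\mathbb E_A[WW^\top]$, $h=AW$ and $\nu_i=\mathbb E_Ah_i^2$. Split the support of $a$ into
$$\mathcal G=\{i:\nu_i\le\theta_i\},\qquad\mathcal H=\{i:\nu_i>\theta_i\}.$$

**Step 1: Sites with large local fields are negligible.** We have $\tanh^2z\ge z^2-\frac23z^4$ for all $z$. So for $\lambda\in[0,1]$ the function
$$z\mapsto z-\tfrac13\lambda^2z^3+\tfrac2{15}\lambda^4z^5-\tanh z$$
is nondecreasing. By (F2), its value at $h_i$ is nonnegatively correlated with $W_k$. By (F1) and (F3),
$$\mathbb E_A[h_i^3W_k]\ge\nu_i(A\Sigma)_{ik},\qquad \mathbb E_A[h_i^5W_k]\le15\nu_i^2(A\Sigma)_{ik}.$$
Therefore, for $k\ne i$,
$$\Sigma_{ik}=\mathbb E_A[\tanh(h_i)W_k]\le\big(1-\tfrac13\lambda^2\nu_i+2\lambda^4\nu_i^2\big)(A\Sigma)_{ik}.\tag{6}$$

Take $\lambda^2=\theta_i/\nu_i$ for $i\in\mathcal H$ and $\lambda=0$ otherwise. The factor in (6) is then at most $1-\gamma_i$, where $\gamma_i=\theta_i\mathbf 1_{\mathcal H}(i)/6$.

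Let $u=|a|\mathbf 1_{\mathcal H}$ and $v=\Sigma u$, so that $0\le v_i\le u_i+(1-\gamma_i)(Av)_i$. Multiply by $(1+\gamma_i)v_i$, sum, and use $\|A\|\le1$. This gives $\sum\gamma_iv_i^2\le2u^\top v$. By Cauchy–Schwarz, $(u^\top v)^2\le2u^\top v\sum_{\mathcal H}u_i^2/\gamma_i$. With (F1) and (5),
$$\mathbb E_J\Big(\sum_{\mathcal H}a_iW_i\Big)^2\le u^\top v\le12\varepsilon.\tag{7}$$

**Step 2: A sample of the remaining sites.** Put each $i\in\mathcal G$ in a set $\mathcal R$ independently with probability $\theta_i$, and let $b=(a_i/\theta_i)_{i\in\mathcal R}$. Consider the five nonnegative quantities
$$\mathbb E_J\Big(b^\top W_{\mathcal R}-\sum_{\mathcal G}a_iW_i\Big)^2,\quad\|b\|_2^2,\quad\sum_{\mathcal R}|a_i|,\quad\sum_{\mathcal R}\nu_i^2,\quad\sum_{i,j\in\mathcal R}A_{ij}\Sigma_{ij}.\tag{8}$$
By (5), each has mean at most $\varepsilon$ over the choice of $\mathcal R$. For the last one, use $\theta_i\theta_j\le(\theta_i^2+\theta_j^2)/2$ and $(A\Sigma)_{ii}=\mathbb E_A[h_i\tanh h_i]\le\nu_i$. Fix a set $\mathcal R$ for which all five are at most $5\varepsilon$. If it is empty, the variable $L$ below is zero.

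Let $J'$ be $J$ with its $\mathcal R\times\mathcal R$ block set to zero. By (F1) and (8), the two relative entropies between $\mathbb P_J$ and $\mathbb P_{J'}$ have sum
$$\tfrac12\sum_{i,j\in\mathcal R}J_{ij}(\mathbb E_J-\mathbb E_{J'})[W_iW_j]\le5\varepsilon .$$
Pinsker's inequality gives $d_{\rm TV}(\mathbb P_J,\mathbb P_{J'})\le C\sqrt\varepsilon$.

**Step 3: Making the sampled spins Gaussian.** Let $J_0$ and $B$ be the $\mathcal R^c\times\mathcal R^c$ and $\mathcal R\times\mathcal R^c$ blocks of $J$. For $\sigma\in\{\pm1\}^{\mathcal R^c}$ write $\ell=B\sigma$. For $s\in[0,1]$ define the probability measure
$$\mu_s(\sigma)\propto e^{\sigma^\top J_0\sigma/2}\prod_{i\in\mathcal R}e^{s\ell_i^2/2}\cosh\big(\sqrt{1-s}\,\ell_i\big).$$
It is the $\mathcal R^c$-marginal of an Ising model with interactions $J_0+sB^\top B$ inside $\mathcal R^c$ and $\sqrt{1-s}\,B$ across; diagonal entries play no role. In particular, $\mu_0$ is the marginal of $\mathbb P_{J'}$.

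The $s$-derivative of the logarithm of the weight is
$$D_s=\sum_{i\in\mathcal R}\frac{\ell_i}{2}\Big(\ell_i-\frac{\tanh(\sqrt{1-s}\,\ell_i)}{\sqrt{1-s}}\Big)\in[0,M/6],\qquad M=\sum_{i\in\mathcal R}\ell_i^4 .$$
Let bars denote the same objects built from $A$ in place of $J$, and set $y(s)=\bar\mu_s(\bar M)$. By (F1), $\mu_s(M)\le y(s)$. By (F1), (F3) and (8), $y(0)\le3\sum_{\mathcal R}\nu_i^2\le15\varepsilon$.

Minkowski's inequality and (F3) give
$$\bar\mu_s(\bar M^2)^{1/2}\le\sqrt{105}\sum_{\mathcal R}\bar\mu_s(\bar\ell_i^2)^2\le\sqrt{105}\,y(s).$$
Hence $y'=\operatorname{Cov}_{\bar\mu_s}(\bar M,\bar D_s)\le18y^2$. Since $y(0)\le1/36$, it follows that $y\le30\varepsilon$ on $[0,1]$. Consequently
$$d_{\rm TV}(\mu_0,\mu_1)\le\tfrac12\int_0^1\mu_s\big(|D_s-\mu_s(D_s)|\big)\,ds\le\int_0^1\mu_s(D_s)\,ds\le5\varepsilon .$$

**Step 4: Convexity.** Let $\sigma\sim\mu_1$, $\xi=B\sigma+\mathsf Z$ and $S=\sum_{\mathcal R^c}a_i\sigma_i$. We verify (2). Given $\xi=z$, the vector $\sigma$ is an Ising model with interactions $J_0$ and field $B^\top z$. So $\nabla\Phi(z)=z-B\,\mathbf m(B^\top z)$.

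Fix $z,z'$ and put $e=|z-z'|/2$. Lemma B.1 supplies $p\ge0$ on $\mathcal R^c$ with $|\mathbf m(B^\top z)-\mathbf m(B^\top z')|\le2p$ and
$$\|p\|_2^2+\tfrac13\|p\|_4^4\le p^\top|J_0|p+e^\top|B|p .$$
Because $\|A\|\le\beta$, all nonnegative vectors $e$ and $p$ satisfy
$$p^\top|J_0|p+2e^\top|B|p\le\beta\|p\|_2^2+\|e\|_2^2.\tag{9}$$
Adding these two inequalities yields
$$\tfrac14\langle\nabla\Phi(z)-\nabla\Phi(z'),z-z'\rangle\ge\|e\|_2^2-e^\top|B|p\ge(1-\beta)\|p\|_2^2+\tfrac13\|p\|_4^4 .$$
Since $|\Psi(z)-\Psi(z')|\le2\sum_{\mathcal R^c}|a_i|p_i$, inequality (4) gives (2).

Taking $e=|B|p$ in (9) also shows that $\||J_0|+|B|^\top|B|\|\le1$. So part 1 of the theorem applies to $\mu_1$, and $\mathbb E|S|^3\le C$.

**Step 5: Conclusion.** By Steps 2 and 3, we can couple $W\sim\mathbb P_J$, $W'\sim\mathbb P_{J'}$ and $\sigma\sim\mu_1$ so that the event $\Omega=\{W=W',\ W'_{\mathcal R^c}=\sigma\}$ has $\mathbb P(\Omega^c)\le C\sqrt\varepsilon$. Take $\mathsf Z$ independent of all three. Put $L=b^\top\xi$ and $\ell'=BW'_{\mathcal R^c}$. On $\Omega$, the difference $L-a^\top W$ equals
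$$\zeta=b^\top\mathsf Z+b^\top(\ell'-\tanh\ell')+b^\top(\tanh\ell'-W'_{\mathcal R})+\Big(b^\top W_{\mathcal R}-\sum_{\mathcal G}a_iW_i\Big)-\sum_{\mathcal H}a_iW_i .$$

Each term has second moment at most $C\varepsilon$:

- The first has variance $\|b\|_2^2$.
- The second has second moment at most $\|b\|_2^2\,\mu_0(M)$, because $|t-\tanh t|\le t^2$.
- The third has second moment at most $\|b\|_2^2$. Indeed, given $W'_{\mathcal R^c}$, the spins $W_i'$, $i\in\mathcal R$, are independent with means $\tanh\ell_i'$.
- The last two are bounded by (8) and (7).

Thus $\mathbb E\zeta^2\le C\varepsilon$. On $\Omega$ we also have $|S-a^\top W|\le5\varepsilon$. By Hölder's inequality,
$$\mathbb E\min\{|L-S|,1+|S|\}\le\mathbb E|\zeta|+5\varepsilon+C\,\mathbb P(\Omega^c)^{2/3}\le C\varepsilon^{1/3}.$$

Let $\delta=\varepsilon^{1/3}=\eta^{1/12}$. For $x\ge\delta$, Chebyshev's inequality, Lemma B.2 and the density bound for $\mathsf W_c$ give
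$$\mathbb P_J[|a^\top W|>x]\le\mathbb P[|L|>x-\delta]+C\varepsilon/\delta^2+C\sqrt\varepsilon\le\mathbb P[|\mathsf W_c|>x]+C\sqrt{1+c}\,\delta .$$
For $x<\delta$ the density bound alone suffices. ∎

### C.3 Proof of Theorem 3.2(3)

We have $J\in\mathcal J_n(\beta)$, $\sum u_i^4=1$ and $\sum u_i^6=\eta$. By the Gaussian integral identity, there is a variable $V$ given which the spins are independent with means $\tanh(u_iV)$. Up to an additive constant, its log-density is
$$-\tfrac12(\beta^{-1}-1)\|u\|_2^2v^2-\sum_i\big\{\tfrac12u_i^2v^2-\log\cosh(u_iv)\big\}.$$
The sum equals $v^4/12+O(\eta v^6)$, and $\|u\|_2^2=\sqrt n$ for equal weights. So these even concave functions converge to $-I_c$ in both cases, with $c=0$ in the first.

Concavity gives locally uniform convergence and a common exponential tail bound. Hence the density of $V$ converges to that of $\mathsf W_c$, locally uniformly and in $L^1$. Given $V$, the sum $a^\top W$ has mean $V+O(\eta|V|^3)$ and variance at most $\eta$. ∎

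### C.4 Proof of Corollary 3.3

Integrate the tail probabilities. Part 2 gives the upper limit, with part 1 as the dominating function. Part 3 and Fatou's lemma give the lower limit.

For a Euclidean unit vector $a$ we have $\|a\|_{4/3}^2=1/\eta\le\sqrt n$. If $\eta\le n^{-1/4}$, the first claim bounds the variance of $a^\top W$ by $(\mathbb E\mathsf W_0^2+o(1))\sqrt n$. Otherwise part 1 bounds it by $Cn^{1/4}$. Equal weights in the Curie–Weiss model attain the first bound, and $\mathbb E\mathsf W_0^2=\sqrt{12}\,\Gamma(3/4)/\Gamma(1/4)$. ∎

## D Stochastic Linearization

From now on a bar denotes an average over units. Put $m=\overline W$ and $d=n\rho_n$. For $J\in\mathcal J_n(1)$ let $\Sigma=\mathbb E_{|J|}[WW^\top]$ and $s_J^2=\|\Sigma\|/n$. By Corollary 3.3, $s_J\le Cn^{-1/4}$. By (F1), every vector $a$ satisfies
$$\mathbb E_J(\overline{aW})^2\le s_J^2\|a\|_\infty^2.\tag{10}$$

**Lemma D.1.** Suppose Assumptions 1 and 2 hold and $d/\log n\to\infty$. There is a sequence $\delta_n\to0$ such that, with probability tending to one and simultaneously for all $J\in\mathcal J_n(1)$,
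$$\mathbb E_J\big|\widehat\tau_n-\tau_n-\overline{XW}\big|\le C/d+\delta_ns_J .$$

*Proof.* Let $D_i$ and $D_i'$ be the value and derivative of $f_i(1,\cdot)-f_i(0,\cdot)$ at $1/2$. Let $R_i'$ be the derivative of $f_i(1,\cdot)+f_i(0,\cdot)$ there. Put $Q_{n,i}=\sum_jE_{ij}D_j'/(2N_j)$ and $\mathbf P=\mathbb E[\mathbf E\mid\mathbf U]$.

*Step 1: Network events.* The following events do not involve $J$, and they hold with probability tending to one.

(a) The quantities $\max_i|N_i/(d\,g(U_i))-1|$, $\max_i|Q_{n,i}-Q_i|$ and $|\overline R-\mathbb ER_1|$ are at most a deterministic $o(1)$.

(b) $\|\mathbf E-\mathbf P\|\le C\sqrt d$.

(c) For every $k$, every set of $k$ vertices spans at most $e_k=16k+2(\max G)n^{1/8}\rho_nk^2$ edges.

For (a), condition on $U_i$. Then $N_i$ and $\sum_jE_{ij}D_j'/g(U_j)$ are sums of bounded i.i.d. terms with variance $O(\rho_n)$, so Bernstein's inequality and a union bound apply. Chebyshev's inequality handles $\overline R$.

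For (b), condition on $\mathbf U$. By [14, Theorem 5.2], this bound holds with probability at least $1-1/n$ when the edges are independent with probabilities $O(d/n)$ and $d\gtrsim\log n$.

For (c), Chernoff's bound shows that a given $k$-set fails with probability at most $(n^{-1/8})^{e_k}\le n^{-2k}$. There are at most $n^k$ such sets.

*Step 2: Expansion.* The exposure of unit $i$ is $\frac12+Z_i$, where $Z_i=(\mathbf EW)_i/(2N_i)$ and $\mathbb E_JZ_i=0$. We have the identity
$$(1-m^2)\,\widehat\tau_n=2\overline{WY}-2m\overline Y.\tag{11}$$
Since $|\widehat\tau_n|\le2C_0$, Taylor's theorem gives
$$\begin{aligned}\widehat\tau_n-\tau_n-\overline{XW}={}&\overline{(Q_n-Q)W}-m(\overline R-\mathbb ER_1)-m\,\overline{DW}+\overline{R'WZ}\\&+O\big(m^2+\overline{Z^2}+\mathbb E_J\overline{Z^2}\big).\end{aligned}$$
By (a) and (10), the first three terms and $m^2$ have absolute mean $o(1)s_J$.

*Step 3: Exposures.* By (b) and $|P_{ij}|\le C\rho_n$,
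$$\operatorname{tr}(\mathbf E\Sigma\mathbf E)\le2n\|\mathbf E-\mathbf P\|^2+2\operatorname{tr}(\mathbf P\Sigma\mathbf P)\le Cnd^2(1/d+s_J^2).$$
With (F1) and (a), this gives $\mathbb E_J\overline{Z^2}\le C(1/d+s_J^2)$. It also gives
$$\frac{\operatorname{tr}(\mathbf E\Sigma\mathbf E\Sigma)}{(nd)^2}\le Cs_J^2(1/d+s_J^2).\tag{12}$$

*Step 4: The cross term.* The coefficients of the quadratic form $\overline{R'WZ}$ are bounded in absolute value by $CE_{ij}/(nd)$. So (F1) and (F3) give
$$\mathbb E_J(\overline{R'WZ})^2\le\frac C{(nd)^2}\big\{\operatorname{tr}(\mathbf E\Sigma)^2+2\operatorname{tr}(\mathbf E\Sigma\mathbf E\Sigma)\big\}.$$
By (F4), $\operatorname{tr}(\mathbf E\Sigma)$ is twice the expected number of edges inside blocks. Likewise, $\mathbf 1^\top\Sigma\mathbf 1\le n^2s_J^2$ is the expected sum of squared block sizes. Applying (c) to each block yields
$$\frac{\operatorname{tr}(\mathbf E\Sigma)}{nd}\le C(1/d+n^{1/8}s_J^2)\le C(1/d+n^{-1/8}s_J).$$
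Together with (12), this proves the lemma. ∎

## E Proofs: Sections 3.1, 4 and 5

### E.1 Proof of Theorem 3.1

The $X_i$ are bounded and i.i.d. Passing to subsequences, we may assume that $\kappa_1$ and $\kappa_*$ converge. By Lemma D.1 and $d/n^{1/4}\to\infty$,
$$n^{1/4}(\widehat\tau_n-\tau_n)=n^{-3/4}X^\top W+o_{\mathbb P}(1),$$
uniformly in $J$. The limiting tail probabilities are continuous at $x>0$, so the remainder can be discarded.

For part 1, $W$ is independent of $X$. Therefore $\overline{XW}-\kappa_1m$ has second moment at most $\kappa_2/n$. Apply Theorem 3.2(2) and (3) with $a=\mathbf 1$.

For part 2, condition on $(\mathbf U,\mathbf E,\mathbf f)$ and take $a=X$. Then $n^{-3/4}\|X\|_{4/3}=\kappa_*+o_{\mathbb P}(1)$. If $\lim\kappa_*>0$, then $\eta(X)=O_{\mathbb P}(n^{-1/2})$, and Theorem 3.2(2) and (3) apply with $c=0$. If $\lim\kappa_*=0$, both sides tend to zero by Theorem 3.2(1). ∎

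### E.2 Proof of Theorem 4.1

Theorem 3.1(2) holds along any sequence of laws. So the worst-case tail probability of $\widehat\tau_n$ has upper limit at most $\mathbb P[K|\mathsf W_0|>x]$. Both claims follow once we prove the matching lower bound for every estimator.

*A one-parameter family.* Fix $\vartheta\in[-M,M]$ and put $\theta=n^{-1/4}\vartheta$. Let $\chi_i$ be fair signs and $\iota_i$ be Bernoulli$(|\theta|)$ variables, all independent of one another and of the network. Set $J_{ij}=\chi_i\chi_j/n$ for $i\ne j$, and
$$f_i(t,\cdot)\equiv\tfrac K2\big\{(1-\iota_i)\chi_i+\iota_i\operatorname{sgn}(\theta)(2t-1)\big\}.$$
Then $X_i=K(1-\iota_i)\chi_i$, so this process lies in $\mathcal P_n(K)$. Also $n^{1/4}\tau_n=K\vartheta+o_{\mathbb P}(1)$.

*Reduction to a location model.* The spins $\sigma_i=\chi_iW_i$ follow the critical Curie–Weiss law, independently of $(\chi,\iota)$. Hence $W$ is uniform and independent of $(\sigma,\iota)$. The data are equivalent to $(W,\mathbf E)$, whose law does not involve $\vartheta$, together with the independent vector with entries
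$$2W_iY_i/K=(1-\iota_i)\sigma_i+\iota_i\operatorname{sgn}\theta .$$
Let $V$ be the latent variable of Section C.3 for $\sigma$. Given $V$, these entries are i.i.d. signs with mean $n^{-1/4}H$, where
$$H=\vartheta+n^{1/4}(1-|\theta|)\tanh(n^{-1/4}V).$$
So every estimator is a randomized function of $H$, with a randomization that does not depend on $\vartheta$. By Section C.3, a change of variables and Scheffé's lemma, $H\to\vartheta+\mathsf W_0$ in total variation. If $\vartheta$ is uniform on $[-M,M]$, the joint law of $(\vartheta,H)$ also converges in total variation.

*The Bayes bound.* Let $\varphi$ be the density of $\mathsf W_0$, which is symmetric and unimodal. In the limit model, any rule is within $r$ of $\vartheta$ with probability at most
$$\mathbb P[|\mathsf W_0|>\sqrt M]+\frac1{2M}\int_{|y|\le M+\sqrt M}\sup_t\int_{t-r}^{t+r}\varphi(y-\vartheta)\,d\vartheta\,dy .$$
The second term equals $(1+M^{-1/2})\,\mathbb P[|\mathsf W_0|\le r]$. Take $r>x/K$, and let $n\to\infty$, then $M\to\infty$, then $r\downarrow x/K$. ∎

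### E.3 Proof of Theorem 5.1

Consider any sequences $\beta_n$ and $J\in\mathcal J_n^+(\beta_n)$. Along a subsequence, $\beta_n\to\beta$ and $c_n=\sqrt n(1-\beta_n)\to c\in[0,\infty]$. If $c<\infty$, Theorem 3.1(1) applies. Its convergence is uniform in $x$, because tails are monotone and the limit is continuous.

Suppose $c=\infty$. By (6) with $\lambda=0$, we have $\Sigma\mathbf 1\le\mathbf 1+J\Sigma\mathbf 1$. So every row sum of $\Sigma$ is at most $1/(1-\beta_n)$. Thus $\widetilde m=\sqrt{n(1-\beta_n)}\,m$ has variance $v_n\le1$. By (F5), its fourth cumulant is at most $2/c_n^2$ in absolute value.

The product formula in (F5) and the bound $|\log(1+t)-t|\le t^2/2$ for $t\ge0$ now give, for real $z$,
$$\big|\log\mathbb E_Je^{z\widetilde m}-v_nz^2/2\big|\le z^4/(12c_n^2).$$
Along a further subsequence, $v_n\to v\le1$ and $\widetilde m\rightsquigarrow\mathsf N(0,v)$.

We next show that $v=1$ for the Curie–Weiss matrix. With $h=JW$,
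$$1-\mathbb E_J\tanh^2h_1=\mathbb E_J\Big[m\sum_i(W_i-\tanh h_i)\Big]=\big(n(1-\beta_n)+\beta_n\big)\mathbb E_Jm^2+O(n\,\mathbb E_Jm^4).$$
Here we used $\mathbb E_Jh_i^4\le\mathbb E_Jm^4$, from (F1). The left side tends to one, and $n\,\mathbb E_Jm^4\le3/c_n^2$ by (F3). So $v_n\to1$.

Given $W$, the Berry–Esseen theorem shows that $n^{-1/2}\sum_i(X_i-\kappa_1)W_i$ is asymptotically $\mathsf N(0,\kappa_2-\kappa_1^2)$, uniformly in $W$. In Lemma D.1 we have $\sqrt n/d\to0$ and $s_J^2\le1/(n(1-\beta_n))$. Therefore
$$\sqrt{n(1-\beta_n)}\,(\widehat\tau_n-\tau_n)\rightsquigarrow\mathsf N\big(0,\ \kappa_1^2v+(1-\beta)(\kappa_2-\kappa_1^2)\big).$$
This variance is largest, and is positive, at $v=1$. The claim follows. ∎

### E.4 Proof of Lemma 5.2

Here $X_i=0$ and $\tau_n=0$, and (11) reads $(1-m^2)\widehat\tau_n=2\overline{WZ}-2m\overline Z$. We work on events (a)–(c).

By (F1), $\Sigma_{ij}\ge\tanh(1/\|\mathbf E\|)$ on every edge. Also $\|\mathbf E\|\le\max_iN_i=(1+o(1))d$. Hence $2\mathbb E_J\overline{WZ}\ge(1-o(1))/d$.

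The form $\overline{WZ}$ has nonnegative coefficients. By (F3) and (12), its variance is at most $Cn^{-1/2}/d=o(d^{-2})$. Finally, $\mathbb E_J|m\overline Z|\le Cn^{-1/4}d^{-1/2}=o(1/d)$. Thus $\widehat\tau_n\ge(1-o_{\mathbb P}(1))/d$. ∎
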